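# DC power grids with constant-power loads: A polynomial-time approximation scheme for the Euclidean distance to voltage collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest change of power demands that makes the power flow equations of a DC grid infeasible. For every fixed $\varepsilon>0$, we show that this Euclidean distance to voltage collapse can be computed within a factor $1+\varepsilon$ in polynomial time. The grid may be meshed, the constant power demands may have either sign, and the given stable operating point may be arbitrarily close to collapse. Lower voltage limits are allowed, as are demand changes driven by factors with nonnegative weights.

The algorithm rests on a geometric theorem: up to any fixed error, the suitably scaled normals of the feasible set take only polynomially many values, and a list of candidates can be computed from one Jacobian. The exponent in the running time is large, so this is a complexity result and not yet a practical method. For factors with weights of both signs, we show that inverse-polynomial accuracy is NP-hard.

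## I. Introduction

An operator who knows that the present power demands are feasible also needs to know how far they are from infeasibility. If the direction in which the demands will move is known, this is the loading margin. If it is unknown, one asks for the nearest infeasible demand. This is the *closest saddle-node bifurcation* problem [3], [4], [5]. For independent Gaussian fluctuations, its weighted version identifies the most likely way to collapse. See [6] for recent work on collapse probabilities.

The iterative and direct methods of Dobson and Lu [4], [5] find bifurcations that are locally closest. They therefore bound the distance from above, whereas a safety guarantee requires a bound from below. Lower bounds come from sufficient conditions for feasibility [7], [8], and [9] computes both lower and upper bounds on a robustness margin. These works do not guarantee that their bounds are within a prescribed factor of the true distance.

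For DC grids with constant-power loads, Jeeninga, De Persis and van der Schaft [1], [2] characterized the set $\mathcal F$ of feasible demands. It is closed and convex (see also [10]), it is the intersection of an explicit continuum of half-spaces, and its interior corresponds one-to-one to the long-term voltage stable operating points. They also gave an LMI test for whether a demand stays feasible under sufficiently small perturbations. This paper determines how small the perturbations must be.

Convexity does not settle this question. The distance from an interior point to the boundary is a nonconvex minimum over all supporting half-spaces. For convex bodies given by an oracle, no polynomial-time algorithm approximates the inradius better than a factor of order $\sqrt{n/\log n}$ [11]. We show that the feasible sets of DC grids are far more tractable.

### Contribution

We fix a stable operating point with demands $P^0$ and consider the demands $P^0+A\xi$. Except in M5, the matrix $A$ is nonnegative. Let $d$ be the infimum of $\|\xi\|_2$ over the changes that cause infeasibility or violate a lower voltage limit.

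**M1.** A change of demands is harmless if its linearized effect is dominated, bus by bus, by that of small increases lying below one secure increase. The bound has an absolute constant (Theorem 3.4).

**M2.** For fixed $\varepsilon$, a polynomially long list contains an $\varepsilon$-approximation of every scaled normal of the feasible set (Theorem 3.7).

**M3.** For fixed $\varepsilon$, a deterministic polynomial-time algorithm finds a violating $\xi$ with $\|\xi\|_2\le(1+\varepsilon)d$ (Theorem 3.8).

**M4.** Within any fixed multiple of $d$, polynomially many half-spaces describe feasibility to any fixed accuracy. Likewise, polynomially many scenarios represent any compact uncertainty set of that size (Theorem 3.9).

**M5.** If $A$ has entries of both signs, computing $d$ to inverse-polynomial relative accuracy is NP-hard. Moreover, approximating all of $\mathcal F$ can require superpolynomially many half-spaces (Theorem 3.10).

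Regarding M3, we know of no earlier polynomial-time approximation scheme for the globally closest bifurcation of a meshed nonlinear power flow model. Our constants do not depend on the topology, the conductances or the conditioning of the Jacobian.

Regarding M1, convexity in the squared voltages is standard [12]. Lemma 3.1 is a discrete form of a device of Brezis and Cabré [13], and Lemma 3.3 resembles solvability criteria for Riccati equations [14].

Regarding M2, repeated extraction of correlated vectors is familiar from profile decompositions [15] and weak regularity [16]. The random sampling is in the spirit of Maurey's method [17]. The new steps are Lemma 3.2 and Proposition 3.6.

### Organization

Section II states the problem. Section III proves the main results, and Section IV concludes. Two proofs are deferred to the Appendix.

### Notation

Inequalities, absolute values, maxima, products and quotients of vectors are element-wise. We write $x\gneqq0$ if $x\ge0$ and $x\ne0$. The diagonal matrix of $x$ is $[x]$, and $\|\cdot\|$ is the Euclidean norm. The all-ones vector is $\mathbf 1$, and $\mathbf 1_E$ is the indicator vector of a set $E$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

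## II. The distance to voltage collapse

### A. Feasible and secure power demands

We use the model of [1]. There are $n$ load buses, which form a connected graph, and at least one adjacent source bus. Sources have fixed positive voltages. The conductance between buses $i$ and $j$ is $w_{ij}=w_{ji}\ge0$. Load voltages $V>0$ serve the demands

$$P_c(V)_i=\sum_j w_{ij}V_i(V_j-V_i),\qquad i=1,\dots,n.$$

Sums over $j$ include the sources unless stated otherwise. The feasible set is $\mathcal F=\{P_c(V):V>0\}$.

We fix an operating point $V^0>0$ that is *long-term voltage stable*. That is, the Jacobian of $P_c$ at $V^0$ is invertible and its inverse has negative entries. Every interior point of $\mathcal F$ has exactly one such operating point [1]. We put $P^0=P_c(V^0)$, with no restriction on signs.

Given limits $0\le\underline V<V^0$, the set of *secure* demands is

$$\mathcal S=\{P_c(V):V>0,\ V\ge\underline V\},$$

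and we write $\mathcal K=\mathcal S-P^0$. For $\underline V=0$ we have $\mathcal S=\mathcal F$.

Put $c_{ij}=w_{ij}V_i^0V_j^0$. Extending $x,y\in\mathbb R^n$ by zero at the sources, define

$$
\begin{aligned}
(Mx)_i&=\sum_jc_{ij}(x_i-x_j)-2P_i^0x_i,\\
\Gamma(x)_i&=\sum_jc_{ij}(x_j-x_i)^2,\\
R(y)_i&=\sum_jc_{ij}\big(\sqrt{1-y_j}-\sqrt{1-y_i}\big)^2\qquad(y\le\mathbf 1).
\end{aligned}
$$

The matrix $M=-\frac{\partial P_c}{\partial V}(V^0)[V^0]$ has nonpositive off-diagonal entries. Stability means that

$$G:=M^{-1}>0.$$

Each component of $R$ is convex, and

$$R(y)\ge\tfrac14\Gamma(y)\ \text{ if }0\le y\le\mathbf 1,\qquad R(y)\le\Gamma(y)\ \text{ if }y\le\tfrac34\mathbf 1. \tag{1}$$

Write $V=V^0g$ and $y=\mathbf 1-g^2$. Then $P_c(V)_i=\sum_jc_{ij}g_i(g_j-g_i)+P^0_ig_i^2$. Substituting $2g_ig_j=g_i^2+g_j^2-(g_j-g_i)^2$ gives

$$2\big(P_c(V)-P^0\big)=My-R(y). \tag{2}$$

The voltage limits become $y\le\bar y$, where $\bar y:=\mathbf 1-(\underline V/V^0)^2$ satisfies $0<\bar y\le\mathbf 1$.

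**Definition 2.1.** A *witness* for $\Delta\in\mathbb R^n$ is a vector $y<\mathbf 1$ with $y\le\bar y$ and

$$My\ge2\Delta+R(y). \tag{3}$$

**Lemma 2.2.**

1. A vector $\Delta$ lies in $\mathcal K$ if and only if it has a witness.
2. The set $\mathcal K$ is convex and has $0$ in its interior. If $\Delta'\le\Delta\in\mathcal K$, then $\Delta'\in\mathcal K$.
3. If $v$ is a witness for $a\gneqq0$, then $0<2Ga\le v\le\bar y$ and $Mv\ge\frac14\Gamma(v)$.

*Proof.* 1) Necessity follows from (2). Conversely, let $y$ be a witness. Every witness is at least $2G\Delta$, so the witnesses below $y$ form a compact set. Choose one with the smallest sum of entries.

Suppose that row $i$ of (3) is strict. Lowering $y_i$ slightly preserves that row. It also raises $V_i$, which does not decrease $P_c(V)_j$ for $j\neq i$, so the other rows are preserved by (2). This contradicts minimality. Hence (3) holds with equality and $\Delta\in\mathcal K$.

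2) Convexity and downward closure follow from 1). For small $s>0$, the vector $y=sG\mathbf 1$ is a witness for $\frac s4\mathbf 1$, so $0$ is an interior point.

3) Multiply (3) by $G$ to get $v\ge2Ga$. Then apply (1). ∎

### B. Collapse modes

Let $A\in\mathbb R^{n\times m}$ be nonnegative with no zero column. The *distance to voltage collapse* is

$$d=\inf\{\|\xi\|:P^0+A\xi\notin\mathcal S\}. \tag{4}$$

The classical distance is the case $A=I$, $\underline V=0$. Scaling or deleting columns of $I$ models independent fluctuations of different sizes. Further columns model common causes, such as weather.

**Problem 2.3.** Given the grid, $V^0$, $\underline V$, $A$ and $\varepsilon>0$, find $\xi$ with $P^0+A\xi\notin\mathcal S$ and $\|\xi\|\le(1+\varepsilon)d$.

A solution also guarantees that every change of norm less than $\|\xi\|/(1+\varepsilon)$ is secure.

Let $\rho(\Delta)=\inf\{s>0:\Delta\in s\mathcal K\}$, so that $1/\rho(\Delta)$ is the loading margin along $\Delta$. By Lemma 2.2, the polar set

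$$\mathcal K^\circ=\{\lambda:\lambda^\top\Delta\le1\text{ for all }\Delta\in\mathcal K\}$$

is compact and nonnegative, and $\rho(\Delta)=\max_{\lambda\in\mathcal K^\circ}\lambda^\top\Delta$. The same lemma gives $0<d<\infty$, and

$$\frac1d=\max_{\|\xi\|=1}\rho(A\xi)=\max_{\lambda\in\mathcal K^\circ}\|A^\top\lambda\|.$$

**Definition 2.4.** The set of *collapse modes* is $\mathcal N=\{d\,A^\top\lambda:\lambda\in\mathcal K^\circ\}$.

Collapse modes are nonnegative, their largest norm is $1$, and

$$d\,\rho(A\xi)=\max_{\nu\in\mathcal N}\nu^\top\xi. \tag{5}$$

For $A=I$ and $\underline V=0$, each supporting half-space in [1] gives a collapse mode. This mode is its unit normal multiplied by $d/d'$, where $d'$ is the distance from $P^0$ to its boundary.

### C. Academic examples

**Example 2.5 (single load).** Connect one load to a source of voltage $1$ by a unit conductance, and let $V^0=\frac12+s$ with $s>0$. Then $d=s^2$, while $1/G=s(1+2s)$. Near collapse, linearization therefore misjudges the distance by an unbounded factor.

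**Example 2.6 (star).** Connect a hub to the same source by a unit conductance, and connect $p$ leaves to the hub by conductances $w$. Let $P^0=0$. Loading one leaf causes collapse at distance $\frac14(1+\frac1w)^{-1}$. Loading all leaves equally does so at distance $\frac1{4\sqrt p}(1+\frac1{pw})^{-1}$. For $w=p^{-1/2}$ and large $p$, these $p+1$ nearly orthogonal directions are almost equally dangerous. The row of $G$ at leaf $i$ is $\mathbf 1+e_i/w$, which mixes the collective direction with a local spike.

## III. A geometric framework for the closest voltage collapse

We first show that a change of demands with a small linear effect also has a small nonlinear effect. We then show that a small linear effect can be detected with polynomially many test vectors. The main theorems follow from these two facts.

### A. A cancellation theorem

**Lemma 3.1.** Let $v>0$, $x\in\mathbb R^n$, $h=x/v$ and $\psi\in C^1(\mathbb R)$. Then

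$$\big(M(v\psi(h))\big)_i=\psi'(h_i)(Mx)_i+\big(\psi(h_i)-h_i\psi'(h_i)\big)(Mv)_i-\sum_{j\text{ load}}c_{ij}v_jD_{ij},$$

where $D_{ij}=\psi(h_j)-\psi(h_i)-\psi'(h_i)(h_j-h_i)$.

*Proof.* Fix $i$. The vector $v\psi(h)-\psi'(h_i)x-(\psi(h_i)-h_i\psi'(h_i))v$ has entries $v_jD_{ij}$, and its $i$th entry is zero. Apply row $i$ of $M$ to it. ∎

The next lemma bounds the quadratic term of the power flow equations. The number $p$ of comparison vectors does not appear in the bound, which will let us use a different one at each bus.

**Lemma 3.2.** Let $|\Delta|\le a$, $z=G\Delta$ and $\delta>0$. Suppose that $a^1,\dots,a^p\gneqq0$ satisfy

$$a^l\le a,\qquad a^l\in\delta\mathcal K,\qquad|z|\le\max_lGa^l. \tag{6}$$

Then $|z|\le\frac\delta2\bar y$ and $G\Gamma(z)\le60\,\delta\,Ga$.

*Proof.* Put $u^l=Ga^l$, and let $v^l$ be $\delta$ times a witness for $a^l/\delta$. By Lemma 2.2,

$$0<2u^l\le v^l\le\delta\bar y,\qquad\Gamma(v^l)\le4\delta\,Mv^l. \tag{7}$$

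This proves the first claim.

Let $\psi(t)=t^2$ for $|t|\le2$ and $\psi(t)=4|t|-4$ otherwise. This function is convex and $C^1$, with $0\le\psi(t)\le4|t|$. Define

$$\Psi^l=v^l\psi(z/v^l)+8u^l,\qquad\Psi=\max_l\Psi^l.$$

Fix a load bus $i$ and choose $l$ with $\Psi_i=\Psi_i^l$. Write $v=v^l$ and $h=z/v$. By (6),

$$8|z_i|\le\Psi_i\le4|z_i|+8u_i^l.$$

Hence $|z_i|\le2u_i^l\le v_i$, that is, $|h_i|\le1$.

We have $\Psi\ge\Psi^l$ with equality at $i$, and the off-diagonal entries of $M$ are nonpositive. Lemma 3.1 therefore gives

$$(M\Psi)_i\le(M\Psi^l)_i=2h_i\Delta_i+8a_i^l-X\le10a_i-X, \tag{8}$$

where

$$X=h_i^2(Mv)_i+\sum_{j\text{ load}}c_{ij}v_jD_{ij}.$$

It remains to compare $X$ with $\Gamma(z)_i$. For a load bus $j$, put $t_j=h_j-h_i$. If $|t_j|\le1$, then $D_{ij}=t_j^2$. If $|t_j|>1$, convexity gives $D_{ij}\ge|t_j|$. Also, $v_j\le\delta$ and $v_j|t_j|=|z_j-h_iv_j|\le2\delta$. In both cases,

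$$v_j^2t_j^2\le2\delta\,v_jD_{ij}.$$

Now $z_j-z_i=h_i(v_j-v_i)+v_jt_j$, where the last term is absent if $j$ is a source. The inequality $(\alpha+\beta)^2\le\frac32\alpha^2+3\beta^2$ and (7) yield

$$\Gamma(z)_i\le\tfrac32h_i^2\,\Gamma(v)_i+3\sum_{j\text{ load}}c_{ij}v_j^2t_j^2\le6\delta X.$$

Together with (8), this shows that $\Gamma(z)\le6\delta(10a-M\Psi)$ at every bus. Multiply by $G$ and use $\Psi\ge0$. ∎

**Lemma 3.3.** Let $a\in\mathcal K$ with $a\gneqq0$, and let $z=G\Delta$. If $|z|\le\frac14\bar y$ and $G\Gamma(z)\le\frac1{360}Ga$, then $\Delta\in\mathcal K$.

The proof constructs a witness and is given in Appendix A.

**Theorem 3.4 (M1).** Let $|\Delta|\le a\in\mathcal K$ and $0<\delta\le1$. Suppose that $a^1,\dots,a^p\gneqq0$ satisfy (6) with $z=G\Delta$. Then

$$\rho(\Delta)\le150\sqrt\delta.$$

*Proof.* Put $T=1/(150\sqrt\delta)$. Lemma 3.2 gives $|Tz|\le\frac14\bar y$ and $G\Gamma(Tz)\le\frac1{375}Ga$. Hence $T\Delta\in\mathcal K$ by Lemma 3.3. ∎

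### B. Trimmed sensitivity vectors

Let $b_1,\dots,b_n\in\mathbb R^m$ be the rows of the positive matrix $GA$. The vector $b_i$ is the gradient of $-\log V_i$ with respect to $\xi$ at the operating point. As in Example 2.6, it may contain a local spike. We remove spikes by comparing $b_i$ with other rows.

**Definition 3.5.** Choose a load bus $i$ and $N$ pairs $(j_l,k_l)\in\{1,\dots,n\}\times\{1,\dots,m\}$. Put

$$E=\bigcup_{l=1}^N\Big\{k:\frac{b_{ik}}{b_{j_lk}}\le\frac{b_{ik_l}}{b_{j_lk_l}}\Big\}.$$

The vector $b_i\mathbf 1_E$ is a *trimmed row of order $N$*.

There are at most $n(nm)^N$ such vectors. The next proposition shows that every dangerous change correlates with one of them.

**Proposition 3.6.** Let $q\ge4$ be an integer and let $\eta\in\mathbb R^m$. Suppose that

$$|e^\top\eta|\le q^{-4}\|e\|\,\|\eta\| \tag{9}$$

for every trimmed row $e$ of order $q^3$. Then $d\,\rho(A\eta)\le600\,q^{-1/2}\|\eta\|$.

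*Proof.* Assume $\|\eta\|=1$. Put $\zeta=|\eta|$ and $\beta_i=b_i/(b_i^\top\zeta)$, so that $\beta_i^\top\zeta=1$. Define

$$H_i=\{k:\beta_{ik}>q^2\zeta_k\},\qquad C_i=\{k:\zeta_k/q\le\beta_{ik}\le q^2\zeta_k\},\qquad\zeta^i=\zeta\mathbf 1_{H_i}.$$

These definitions give

$$\|\zeta^i\|^2\le q^{-2}\beta_i^\top\zeta=q^{-2},\qquad\sum_{k\notin H_i\cup C_i}\beta_{ik}\zeta_k\le\frac1q. \tag{10}$$

*Step 1: sampling.* Let $\mu$ be any probability vector on the load buses, and put $\bar\beta=\sum_i\mu_i\beta_i$. Draw $i,j_1,\dots,j_N$ independently from $\mu$, where $N=q^3$. Put

$$E=\{k:\beta_{ik}\le q^3\beta_{j_lk}\text{ for some }l\},\qquad e=\beta_i\mathbf 1_E.$$

The set $E$ is a union of sublevel sets of the ratios $b_i/b_{j_l}$. Each nonempty one has the form in Definition 3.5, and empty ones can be replaced by repeating a nonempty one. Thus $e$ is zero or a positive multiple of a trimmed row of order $N$, and (9) applies to it.

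Since $e_k^2\le q^3\beta_{ik}\sum_l\beta_{j_lk}$, independence gives $\mathbb E\|e\|^2\le q^6\|\bar\beta\|^2$. Therefore

$$\mathbb E|e^\top\eta|\le\|\bar\beta\|/q. \tag{11}$$

If $k\in C_i\cap C_{j_l}$ for some $l$, then $k\in E$. Writing $\pi_k$ for the probability that $k\in C_i$, we obtain

$$\mathbb E\sum_{k\in C_i\setminus E}\beta_{ik}\zeta_k\le q^2\sum_k\zeta_k^2\,\pi_k(1-\pi_k)^N\le\frac{q^2}N=\frac1q. \tag{12}$$

We have $|\beta_i^\top\eta|\le|e^\top\eta|+\sum_{k\notin E}\beta_{ik}\zeta_k$. Split the last sum over $H_i$, $C_i$ and the remaining indices. Then (10)–(12) yield

$$\sum_i\mu_if_i\le\frac{\|\bar\beta\|}q,\qquad\text{where } f_i:=|\beta_i^\top\eta|-\beta_i^\top\zeta^i-\frac2q. \tag{13}$$

*Step 2: a bound at every bus.* Let $\mathcal B=\{\omega\ge0:\|\omega\|\le1\}$. Since $\bar\beta\ge0$ and $\mu$ was arbitrary, (13) says that

$$\max_\mu\min_{\omega\in\mathcal B}\sum_i\mu_i\big(f_i-\beta_i^\top\omega/q\big)\le0.$$

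By the minimax theorem, a single $\omega\in\mathcal B$ satisfies $f_i\le\beta_i^\top\omega/q$ for all $i$. Equivalently,

$$|b_i^\top\eta|\le b_i^\top\xi^i,\qquad\text{where }\xi^i:=\zeta^i+(2\zeta+\omega)/q. \tag{14}$$

By (10), $\|\xi^i\|\le4/q$. All the $\xi^i$ lie below $\xi:=\zeta+(2\zeta+\omega)/q$, and $\|\xi\|<2$.

*Step 3: cancellation.* Put

$$\Delta=\tfrac d2A\eta,\qquad a=\tfrac d2A\xi,\qquad a^i=\tfrac d2A\xi^i,\qquad\delta=4/q.$$

As $A$ is nonnegative with no zero column, we have $|\Delta|\le a$ and $a\ge a^i\gneqq0$. By (4), $a\in\mathcal K$ and $a^i\in\delta\mathcal K$. By (14), $|G\Delta|_i\le(Ga^i)_i$ for each $i$. Theorem 3.4 now gives $\frac d2\rho(A\eta)\le300\,q^{-1/2}$. ∎

### C. Covering the collapse modes

**Theorem 3.7 (M2).** Let $V^0$ be long-term voltage stable, let $A\ge0$, and let $0<\varepsilon<1$. There is a set $\mathcal L_\varepsilon$ of nonnegative vectors with

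$$|\mathcal L_\varepsilon|\le(2nm)^{O(\varepsilon^{-24})}$$

such that every collapse mode is within distance $\varepsilon$ of a member of $\mathcal L_\varepsilon$. The set depends only on $GA$ and $\varepsilon$. For rational data of bit length $L$, it can be computed in time $L^{O(\varepsilon^{-24})}$.

*Proof.* Put $q=\lceil(1200/\varepsilon)^2\rceil$ and $s=q^9$. We first show that each $\nu\in\mathcal N$ is within $\varepsilon/2$ of the span of at most $s$ trimmed rows of order $q^3$.

Start with the zero subspace. At each stage, let $\eta$ be the component of $\nu$ orthogonal to the current subspace. By (5),

$$\|\eta\|^2=\nu^\top\eta\le d\,\rho(A\eta).$$

If $\|\eta\|>600q^{-1/2}$, Proposition 3.6 provides a trimmed row that violates (9). Adding it to the subspace multiplies $\|\eta\|^2$ by at most $1-q^{-8}$. Initially $\|\eta\|\le1$, so after $s$ additions we would have $\|\eta\|^2\le e^{-q}<1/q$. The process therefore stops within $s$ steps, with $\|\eta\|\le600q^{-1/2}\le\varepsilon/2$.

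To construct $\mathcal L_\varepsilon$, enumerate all $s$-tuples of trimmed rows of order $q^3$. For each tuple, compute an orthogonal basis of its span with lengths in $[1,2]$. List all combinations whose coefficients lie on a rational grid in $[-1,1]$ with $O(s/\varepsilon)$ points and mesh at most $\varepsilon/(4s)$. These combinations approximate every vector of the span with norm at most $1$ to within $\varepsilon/2$.

Finally, replace each listed vector by its absolute value. This does not increase its distance to any $\nu\ge0$. The list has at most

$$\big(n(nm)^{q^3}\big)^s\,O(s/\varepsilon)^s=(2nm)^{O(q^{12})}$$

members. For rational data, every step uses exact rational linear algebra. ∎

### D. The approximation scheme

**Theorem 3.8 (M3).** Suppose that the conductances, the source voltages, the long-term voltage stable point $V^0$, the limits $0\le\underline V<V^0$ and the matrix $A\ge0$ are rational, with total bit length $L$. For $0<\varepsilon<1$, a deterministic algorithm solves Problem 2.3 in time $L^{O(\varepsilon^{-12})}$.

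*Proof.* The algorithm has three steps.

1. Construct $\mathcal L=\mathcal L_{\sqrt\varepsilon/2}$.
2. For each nonzero $\ell\in\mathcal L$, compute a rational $t_\ell$ with $1<t_\ell\,\rho(A\ell)\le1+\varepsilon/2$.
3. Return the shortest of the vectors $t_\ell\ell$.

Each candidate has $\rho(At_\ell\ell)>1$ and is therefore insecure. Let $\nu$ be a collapse mode of norm $1$, and take $\ell\in\mathcal L$ with $\|\ell-\nu\|\le\sqrt\varepsilon/2$. The angle between these vectors is acute, and its sine is at most $\sqrt\varepsilon/2$. Thus

$$d\,\rho(A\ell)\ge\nu^\top\ell\ge\sqrt{1-\varepsilon/4}\,\|\ell\|,$$

and consequently

$$\|t_\ell\ell\|\le\frac{1+\varepsilon/2}{\sqrt{1-\varepsilon/4}}\,d\le(1+\varepsilon)d.$$

It remains to implement step 2. Put $\Delta=A\ell\gneqq0$. By Lemma 2.2, $1/\rho(\Delta)$ is the largest $t$ in the convex set

$$\{(t,y):t\ge0,\ 0\le y\le\bar y,\ My\ge2t\Delta+R(y)\}.$$

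Allowing $y_i=1$ does not change the supremum, since any point may be scaled toward $(0,0)$.

This set is bounded, because $2tG\Delta\le\mathbf 1$. All its inequalities are strict at $y=\sigma G\mathbf 1$, $t=\sigma/(8\max_i\Delta_i)$, for a sufficiently small $\sigma>0$ of polynomial bit length. The set therefore contains a known ball, and lies in a known ball, with radii of polynomial bit length. In particular, the optimum has a positive lower bound of polynomial bit length. The ellipsoid method [18] computes it to the required relative accuracy in polynomial time. ∎

*Remark.* Upper voltage limits can be treated separately. The semi-stable operating point dominates all other operating points [2]. Hence it satisfies $V_i\ge\overline V_i$ exactly when (3) has a solution $y<\mathbf 1$ with $y_i\le1-(\overline V_i/V_i^0)^2$. Minimizing $\|\xi\|$ under these constraints is one convex program per bus.

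### E. Other uncertainty sets and limits of the method

**Theorem 3.9 (M4).** Under the assumptions of Theorem 3.7, the following statements hold.

1. There are $\lambda^1,\dots,\lambda^p\in\mathcal K^\circ$, with $p\le|\mathcal L_\varepsilon|$, such that for all $\xi$,
$$0\le\rho(A\xi)-\max_l(\lambda^l)^\top A\xi\le2\varepsilon\|\xi\|/d.$$
2. Let $\mathcal U$ be a nonempty compact subset of $\{\|\xi\|\le r\}$. For each $\ell\in\mathcal L_\varepsilon$, let $\xi_\ell$ maximize $\ell^\top\xi$ over $\mathcal U$. Then
$$0\le\max_{\xi\in\mathcal U}\rho(A\xi)-\max_\ell\rho(A\xi_\ell)\le2\varepsilon r/d.$$

*Proof.* 1) For each $\ell\in\mathcal L_\varepsilon$ within $\varepsilon$ of $\mathcal N$, choose one mode $dA^\top\lambda$ within $\varepsilon$ of $\ell$. Every mode is then within $2\varepsilon$ of a chosen one, and (5) gives the claim.

2) Let $\xi\in\mathcal U$. Choose $\nu$ attaining (5) and $\ell$ within $\varepsilon$ of $\nu$. Then

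$$d\,\rho(A\xi)=\nu^\top\xi\le\ell^\top\xi_\ell+\varepsilon r\le\nu^\top\xi_\ell+2\varepsilon r\le d\,\rho(A\xi_\ell)+2\varepsilon r.\qquad∎$$

Statement 1 is a finite, local counterpart of the half-space description in [1]. In statement 2, if $\mathcal U$ also contains the ball $\{\|\xi\|\le r/\kappa\}$, the relative error is at most $2\varepsilon\kappa$. This covers ellipsoids with a bounded ratio of axes, whatever the signs of their correlations.

The last theorem shows that a polynomial description cannot be global, and that unrestricted correlations are hard at high accuracy.

**Theorem 3.10 (M5).** Consider the star grids of Example 2.6, with arbitrary conductances, $P^0=0$ and $\underline V=0$.

1. If $A$ may have entries in $\{-1,0,1\}$, computing the distance (4) with relative error $n^{-8}$ is NP-hard.
2. For infinitely many $n$, there is such a grid for which every polyhedron $\mathcal P$ with $\mathcal F\subseteq\mathcal P\subseteq2\mathcal F$ has $\exp(\Omega(\sqrt n))$ facets.

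The proof is given in Appendix B.

## IV. Conclusion

The globally closest voltage collapse of a DC grid with constant-power loads admits a polynomial-time approximation scheme. This holds at every long-term voltage stable operating point, for the Euclidean distance and its nonnegatively weighted versions. The reason is that each collapse mode lies close to the span of a bounded number of trimmed voltage sensitivities.

We have not optimized the exponents. It remains open whether, for $A\ge0$, the running time can be made polynomial in $1/\varepsilon$. Theorem 3.10 also leaves open whether an approximation scheme exists for arbitrary $A$. Line current limits and the coupled AC equations are not covered.

## Appendix

### A. Proof of Lemma 3.3

Let $v$ be a witness for $a$, and put $x=720\,G\Gamma(z)$. By assumption and Lemma 2.2, $0\le x\le2Ga\le v$. Thus $h=x/v$ has entries in $[0,1]$.

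Let $\psi(t)=1+3t-t^2$ and $W=v\psi(h)$. On $[0,1]$ we have $1\le\psi\le3$, $1\le\psi'\le3$ and $\psi-t\psi'\ge1$. Also $D_{ij}=-(h_j-h_i)^2$. Lemmas 3.1 and 2.2 give

$$MW\ge720\,\Gamma(z)+\tfrac14\Gamma(v)+Q,\qquad Q_i=\sum_{j\text{ load}}c_{ij}v_j(h_j-h_i)^2.$$

Next, $|W_j-W_i|\le3|v_j-v_i|+3v_j|h_j-h_i|$, without the last term if $j$ is a source. The Cauchy–Schwarz inequality and $v\le\mathbf 1$ give $\Gamma(W)\le45(\frac14\Gamma(v)+Q)$. Therefore

$$MW\ge720\,\Gamma(z)+\tfrac1{45}\Gamma(W).$$

Put $y=2z+W/90$. Then $y\le(\frac12+\frac1{30})\bar y\le\frac34\bar y$. Using (1),

$$My\ge2\Delta+2\Gamma(2z)+2\Gamma(W/90)\ge2\Delta+\Gamma(y)\ge2\Delta+R(y).$$

So $y$ is a witness for $\Delta$. ∎

### B. Proof of Theorem 3.10

*The grid.* Take a graph with at least one edge and clique number $\omega$. Let $\xi\in\mathbb R^m$ have one coordinate for each vertex and each edge, and put

$$f(\xi)=\sum_{\text{edges }ab}\xi_a\xi_b\xi_{ab}.$$

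As Nesterov [20] deduced from the Motzkin–Straus theorem [19],

$$f^*:=\max_{\|\xi\|=1}f(\xi)=\sqrt{\tfrac2{27}\big(1-\tfrac1\omega\big)}.$$

Values of $f^*$ for different clique numbers differ by $\Omega(m^{-2})$. We may assume that $m$ is large.

For each edge $ab$, take the four linear forms $\pm\xi_a\pm\xi_b\pm\xi_{ab}$ with an even number of minus signs. Add pairs of forms $\xi_k,-\xi_k$ until every $\xi_k^2$ has coefficient $4m$ in the sum of squares. The resulting forms $s_j$ satisfy

$$\sum_js_j=0,\qquad\sum_js_j^2=4m\|\xi\|^2,\qquad\sum_js_j^3=24f(\xi),\qquad|s_j|\le2\|\xi\|.$$

Create one leaf for each form, with demand $s_j(\xi)$ and a unit conductance to the hub. The hub has zero demand. This defines $A$, and $m\le n=O(m^2)$. Connect the hub to the source by the conductance $w=\frac{1024}{27}m\tau^2$, where $\tau=m^{-4}$.

*The loading margin.* Let $\theta(t)=\frac12(1-\sqrt{1-4t})$. At hub voltage $V$, leaf $j$ draws the current $V\theta(s_j/V^2)$ at its higher voltage solution, and at least as much at the other. By downward closure, $A\xi$ is feasible if and only if some $V>0$ satisfies $V^2\ge4\max_js_j$ and

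$$w(1-V)\ge V\sum_j\theta(s_j/V^2). \tag{15}$$

Write $\xi=r\hat\xi$ with $\|\hat\xi\|=1$, and let $\tau/2\le r\le2\tau$. We have $\theta(t)=t+\theta(t)^2$ and $|V\theta(s/V^2)|\ge|s|/(V+\sqrt{|s|})$. Since $\sum_js_j=0$, inequality (15) implies

$$V(1-V)(V+2\sqrt\tau)^2\ge\tfrac{27}{1024}.$$

For small $\tau$, we may therefore restrict to $V\in[\frac14,1]$, where $V^2\ge4\max_js_j$ holds automatically.

Using $\theta(t)=t+t^2+2t^3+O(t^4)$ and multiplying (15) by $V^3/(4m)$, we obtain the condition

$$\tfrac{256}{27}V^3(1-V)\,\tau^2-r^2-\frac{12r^3f(\hat\xi)}{mV^2}+O(\tau^4)\ge0.$$

The function $\frac{256}{27}V^3(1-V)$ has the unique nondegenerate maximum $1$ at $V=\frac34$. Hence the maximum of the left-hand side over $V$ is

$$\tau^2-r^2-\frac{64}{3m}r^3f(\hat\xi)+O(\tau^4).$$

This is positive at $r=\tau/2$ and negative at $r=2\tau$. By convexity of $\mathcal F$, the loading margin along $\hat\xi$ is, uniformly in $\hat\xi$,

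$$\tau\Big(1-\frac{32}{3m}f(\hat\xi)\,\tau+O(\tau^2)\Big). \tag{16}$$

*Statement 1.* By (16), $d/\tau=1-\frac{32}3m^{-5}f^*+O(m^{-8})$. Different clique numbers change the main term by $\Omega(m^{-7})$. An approximation of $d$ with relative error $n^{-8}\le m^{-8}$ therefore determines $\omega$, which is NP-hard to compute.

*Statement 2.* By (16), the polyhedron $\{\xi:A\xi\in\mathcal P\}$ contains the ball of radius $\tau/2$ and misses the sphere of radius $4\tau$. On that sphere, each defining inequality is violated only within a cap $\{\nu^\top\hat\xi\ge\frac18\}$, for some unit vector $\nu$. Such a cap has relative measure at most $e^{-m/128}$ [21]. At least $e^{m/128}$ inequalities are needed, and $m=\Omega(\sqrt n)$. ∎
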